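# Minimax Rates for Estimating Personalized Diagnostic Rules from Unpaired Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Which of two diagnostic modalities performs better often depends on the patient, and the choice must often be learned from a study in which each subject receives only one of them. For this unpaired design, Liu, Wang, Huang and Zeng (2017) proved an excess risk bound that is at best $(\log n/n)^{2/(d+4)}$ with $d$ features. They assume twice differentiable densities, a geometric noise exponent $q$, and an accurate propensity score estimator. We drop the last assumption and obtain the rate $n^{-q/(2q+1)}+n^{-2/(d+2)}$ when $q>2/d$, and $n^{-2/(d+4)}$ otherwise. We show that this is minimax optimal up to a logarithmic factor. When the probability of disease given the features is bounded away from zero and one, we find the minimax rate with no logarithmic gap. Its exponent depends on the degree of an irreducible polynomial that defines the decision boundary. The degree is five when the propensity score is unknown, and three or one when it is known. We also find the exact rate when the feature density is in addition bounded below. All results hold for Hölder smoothness up to two.

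**Keywords:** Personalized Screening; Unpaired Design; Geometric Noise; Minimax Rate; U-statistics

## 1. Introduction

Screening programs increasingly tailor the choice of test to the individual. In breast cancer, for example, the relative merits of imaging modalities vary with a woman's risk profile [1]. The most direct evidence for such a choice comes from a paired study, where every subject takes both tests. Cost, risk or interference between tests may rule this out [2]. One then has to compare different subjects, and it is natural to ask how much accuracy is lost.

Liu, Wang, Huang and Zeng [3] cast the choice of modality as a weighted classification problem. For unpaired data they combined kernel matching, inverse propensity weights and a support vector machine. Under the geometric noise condition of Steinwart and Scovel [4], their Theorem 3 bounds the excess risk by
$$O_p\big(n^{-c_2}+n^{-\gamma}+(na_n^d/\log n)^{-1/2}+a_n^2\big).\tag{1}$$
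Here $a_n$ is the matching bandwidth, $n^{-\gamma}$ is the uniform error of the estimated propensity score, and $c_2$ depends on the noise exponent. For every bandwidth, the last two terms together are at least of order $(\log n/n)^{2/(d+4)}$. No lower bound was given.

Several lines of work are related. Rates under geometric noise have been studied for histogram classifiers [5] and for outcome weighted learning [6, 7], where a single subject supplies an unbiased label. Zhang and Chung [8] estimate linear diagnostic rules from paired biomarkers. Petit et al. [9] and Parnas et al. [10] study treatment rules defined by pairwise comparisons, and develop consistent estimators and an influence function correction. Minimax rates for conditional treatment effects and their level sets appear in [11–14]. These concern contrasts of means, and the upper bounds need regularity of the covariate law, such as a density bounded below on its support. The conditions of [3] allow densities to vanish. In entropy estimation this is known to produce the exponent $\beta/(\beta+d)$ for smoothness $\beta\le2$ [15, 16]. To our knowledge, none of this work gives the minimax rate for the problem of [3].

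The aim of this paper is to find that rate. We first show that a local matching rule improves on (1) without estimating the propensity score, and that its exponent is optimal. We then show that faster rates are possible if both diseased and healthy subjects occur at every feature value. A rule needs only the sign of a rational function of the densities, so its denominators can be cleared. The degree of the resulting polynomial determines the exact minimax rate.

We borrow several techniques. Truncated multiscale expansions of polynomial functionals come from Kerkyacharian and Picard [17] and Robins et al. [18]. Moment-matching priors are used in [15, 19, 20], and hypercubes of mixtures in [12]. The new ingredients are the use of irreducibility to produce the priors, a mixture that hides the signal among uninformative clusters of subjects, and a weighting scheme that attains the resulting lower bound.

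## 2. Methods

### 2.1. Diagnostic rules and excess risk

A subject has features $X\in[0,1]^d$ with density $p$, disease status $D\in\{0,1\}$, and scores $Y_A,Y_B\in[0,1]$. A rule $\mathcal T$ maps $X$ to $1$ (use $A$) or $-1$ (use $B$). Following [3], its risk is $E[W I(V\ne\mathcal T(X))]$, where $V=(2D-1)\,\mathrm{sign}(Y_A-Y_B)$. For a fixed $\omega\in(0,1)$, the weight $W$ is either $\omega D+(1-\omega)(1-D)$ or this quantity times $|Y_A-Y_B|$. Thus
$$WV=w_D\,\psi(Y_A,Y_B),\qquad w_1=\omega,\quad w_0=\omega-1,$$
where $\psi(y,y')=\mathrm{sign}(y-y')$ (the *sign criterion*) or $\psi(y,y')=y-y'$ (the *difference criterion*). Put $f^*(x)=E[WV\mid X=x]$ and $\phi=pf^*$. The excess risk over the Bayes rule is
$$\mathcal E(\mathcal T)=\int|\phi(x)|\,I\{\mathcal T(x)\phi(x)<0\}\,dx .$$

An unpaired study gives $n$ independent copies of $O=(X,Z)$, where $Z=(M,D,Y)$, $M\in\{A,B\}$ is the modality received, and $Y=Y_M$. The propensity score is $\pi(x,t)=P(M=A\mid X=x,D=t)$. Fix $\kappa\in(0,1/2)$, $\beta\in(0,2]$ and $q,L,C_0>0$. We assume the following.

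- **(C.1)** $Y_A$, $Y_B$ and $M$ are independent given $(X,D)$.
- **(C.2)** $\kappa\le\pi\le1-\kappa$.
- **(C.3)** For every $z$, the density $p(\cdot\mid z)$ of $X$ given $Z=z$, extended periodically, has $\beta$-Hölder norm at most $L$. For $\beta=2$ this requires a Lipschitz gradient.
- **(C.4)** $E[|f^*(X)|e^{-\Delta(X)^2/t}]\le C_0t^{qd/2}$ for all $t>0$. Here $\Delta(x)$ is the distance from $x$ to $\{x':f^*(x)f^*(x')<0\}$, and is infinite if that set is empty.

Condition (C.3) covers densities that are smooth on $\mathbb R^d$ and supported in the cube. With $\beta=2$, these are the hypotheses of Theorem 3 of [3] without its assumption on an estimator of $\pi$. We have made explicit the boundedness of the features, scores and derivatives.

Let $\mu_x(dz)=p(x\mid z)P_Z(dz)$, a measure of total mass $p(x)$. For a measure $\nu$ on the range of $Z$, define
$$a_{mt}=\nu(M=m,D=t),\qquad a_t=a_{At}+a_{Bt},\qquad \Psi_t=\iint\psi(y,y')\,\nu(A,t,dy)\,\nu(B,t,dy'),$$
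$$F(\nu)=\sum_{t=0}^1w_t\,\frac{a_t\Psi_t}{a_{At}a_{Bt}}.\tag{2}$$
A term with zero denominator is taken to be zero. By (C.1), $\phi(x)=F(\mu_x)$. We use this version of $\phi$, and set $f^*=0$ where $p=0$.

Each of our rules divides $[0,1]^d$ into cubes $Q$ of side $b$, computes a statistic $T_Q$, and chooses $A$ on $Q$ exactly when $T_Q>0$.

### 2.2. Estimation by local matching

For $h\in(0,1]$, let $\mathcal W_x=x+[-h/2,h/2]^d$ modulo one. Set
$$\hat\mu_x=\frac1{nh^d}\sum_{i=1}^nI(X_i\in\mathcal W_x)\,\delta_{Z_i},\qquad T_Q=\int_QF(\hat\mu_x)\,dx.\tag{3}$$
Within each window and disease group, this averages $\psi$ over all pairs of subjects who received different modalities, and multiplies by the size of the group. The windows may contain few subjects, because integration over $Q$ averages out the noise.

### 2.3. Estimation under disease overlap

We consider two optional conditions.

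- **(C.5)** $\kappa\le P(D=1\mid X)\le1-\kappa$.
- **(C.6)** $p\ge\kappa$ on $[0,1]^d$.

Define the *degree* of the problem by
$$r=\begin{cases}1,&\text{difference criterion, }\pi\text{ known},\\ 3,&\text{sign criterion, }\pi\text{ known},\\ 5,&\text{either criterion, }\pi\text{ unknown}.\end{cases}$$
For $r=1$, inverse probability weighting suffices. For $r=3$ and $r=5$ respectively, we clear the denominators in (2) and put
$$\Phi_x(\nu)=\sum_t\frac{w_t\Psi_t\,a_{1-t}}{\pi(x,t)\{1-\pi(x,t)\}},\qquad \Phi_x(\nu)=\sum_tw_ta_t\Psi_t\,a_{A,1-t}\,a_{B,1-t}.$$
At $\nu=\mu_x$ these equal $\phi(x)a_0a_1$ and $\phi(x)\prod_{m,t}a_{mt}$. Hence, under (C.2) and (C.5),
$$\Phi_x(\mu_x)\text{ has the sign of }\phi(x),\qquad|\Phi_x(\mu_x)|\ge c\,p(x)^{r-1}|\phi(x)|.\tag{4}$$
Each $\Phi_x$ is the diagonal of an $r$-linear form $\Phi_x(\nu_1,\dots,\nu_r)=\int k_x\,d\nu_1\cdots d\nu_r$, whose kernel $k_x$ is known and uniformly bounded.

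Split the data into subsamples $\mathcal S_0,\dots,\mathcal S_r$ of size $n'=\lfloor n/(r+1)\rfloor$, and let $H\le1$ be a power of two. Let $K_j(x,x')$ be the kernel of the Lebesgue $L_2$ projection onto functions that are affine on each dyadic cube of side $2^{-j}H$. Put $\Gamma_0=K_0$ and $\Gamma_j=K_j-K_{j-1}$. For a finite set $\mathcal J\subset\mathbb N_0^r$ and a region $R$, define
$$\hat\mu^{\,i}_{j,x}=\frac1{n'}\sum_{l\in\mathcal S_i}\Gamma_j(x,X_l)\,\delta_{Z_l},\qquad U(R)=\sum_{\mathbf j\in\mathcal J}\int_R\Phi_x(\hat\mu^{\,1}_{j_1,x},\dots,\hat\mu^{\,r}_{j_r,x})\,dx.$$
Write $|\mathbf j|=\sum_ij_i$, and let $j_{(1)}\ge\dots\ge j_{(r)}$ be the ordered entries of $\mathbf j$.

For a dyadic cube $G$ of side $H$, let $N_G$ count the subjects of $\mathcal S_0$ in $G$, and put $\hat p_G=N_G/(n'H^d)$. Under (C.5), with tuning parameters $\varepsilon$ and $J$, we use
$$T_Q=\sum_{G\subset Q}\frac{U(G)}{(\hat p_G\vee\varepsilon)^{r-1}},\qquad\mathcal J=\{\mathbf j:2|\mathbf j|-j_{(1)}\le(2r-1)J\}.\tag{5}$$
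The floor $\varepsilon$ will lie far below the smallest positive value of $\hat p_G$, so cubes that look empty receive very large weights. Under both (C.5) and (C.6), we instead take $H=1$ and
$$T_Q=U(Q),\qquad\mathcal J=\{\mathbf j:|\mathbf j|+j_{(2)}\le3J\}.\tag{6}$$

## 3. Theoretical Properties

Put $s=d/\beta$ and $u=\min(1/q,s)$, and define
$$\rho_0=\frac1{2+u},\qquad\rho_\infty=\frac1{1+s},\qquad\rho_r=\frac1{1+s}\cdot\frac{r(2+s)}{(r-1)(2+s)+2+u},\qquad\rho_*=\frac4{4+2u+s}.$$
The constants in $\lesssim$ and $\asymp$ depend only on $(d,\beta,q,\kappa,\omega,L,C_0)$, and $n$ is sufficiently large. Our first result improves on (1).

**Theorem 1.** *Under (C.1)–(C.4), for either criterion, the rule $\hat{\mathcal T}$ defined by (3) satisfies*
$$E\,\mathcal E(\hat{\mathcal T})\lesssim b^{qd}+h^\beta+(nh^d)^{-1}+\{n(b\vee h)^d\}^{-1/2}.$$
*Let $\varepsilon=n^{-\min(\rho_0,\rho_\infty)}$. The choices $h^\beta\asymp b^{qd}\asymp\varepsilon$ give $E\,\mathcal E(\hat{\mathcal T})\lesssim\varepsilon$.*

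For $\beta=2$ and $q>2/d$, the rate is $n^{-q/(2q+1)}+n^{-2/(d+2)}$. This is polynomially smaller than (1) for every $a_n$, $\gamma$ and $c_2$. For $q\le2/d$, the rate is $n^{-2/(d+4)}$, which removes the logarithm and the first two terms of (1).

We next show that the exponent cannot be raised. Let $\mathfrak R_n$ be the infimum over all estimated rules of the supremum of $E\,\mathcal E(\hat{\mathcal T})$ over all laws satisfying the stated conditions. When $\pi$ is known, the rule may depend on it. The lower bounds require $L\ge L_0(d,\beta)$.

**Theorem 2.** *Under (C.1)–(C.4), for $r\in\{3,5\}$,*
$$n^{-\rho_0}+n^{-\rho_\infty}(\log n)^{-3}\ \lesssim\ \mathfrak R_n\ \lesssim\ n^{-\rho_0}+n^{-\rho_\infty}.$$
*This remains true if (C.6) is added. If $r=1$, or if each subject's missing score is also revealed, then $\mathfrak R_n\asymp n^{-\rho_0}$, with or without (C.5) and (C.6).*

Thus $n^{-\rho_0}$ is the rate of a paired study. For the sign criterion the lower bound uses $\pi\equiv1/2$, so no propensity estimator can improve the exponent. The hard distributions have regions in which one disease group is nearly absent. Our main result gives the exact rate when this is excluded.

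**Theorem 3.** *Under (C.1)–(C.5), for $r\in\{3,5\}$,*
$$\mathfrak R_n\asymp n^{-\min(\rho_0,\rho_r)}.$$
*The rate is attained by (3) if $\rho_0\le\rho_\infty$, and by (5) otherwise.*

If $q>\beta/d$, then $\rho_3>\rho_5>\rho_\infty$. So whenever $\rho_5<\rho_0$, knowledge of the propensity score improves the rate by a power of $n$. The last theorem treats densities that are also bounded below.

**Theorem 4.** *Under (C.1)–(C.6), for $r\in\{3,5\}$,*
$$\mathfrak R_n\asymp n^{-\min(\rho_0,\rho_*)}.$$
*The rate is attained by (3) if $u=s$, and by (6) otherwise.*

Here the degree no longer matters. The exponent has the form found for conditional treatment effects in [11, 13], with $qd$ in place of the smoothness of the effect. The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

## 4. Numeric Comparison of the Rates

Table 1 evaluates the exponents for $\beta=2$ and $q=1$. Larger values mean faster convergence.

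**Table 1.** Exponents of $1/n$ in the excess risk.

| Setting | $d=4$ | $d=8$ | $d=16$ |
|---|---|---|---|
| Bound (1), at best | 0.250 | 0.167 | 0.100 |
| (C.1)–(C.4), $r\in\{3,5\}$ | 0.333 | 0.200 | 0.111 |
| (C.1)–(C.5), $r=5$ | 0.333 | 0.222 | 0.129 |
| (C.1)–(C.5), $r=3$ | 0.333 | 0.240 | 0.145 |
| (C.1)–(C.6), $r\in\{3,5\}$ | 0.333 | 0.333 | 0.286 |
| Both scores observed | 0.333 | 0.333 | 0.333 |

More generally, take $\beta=2$ and $r\in\{3,5\}$. The unpaired design has the paired exponent exactly when $d\le2+2/q$ under (C.1)–(C.4), and exactly when $d\le8+4/q$ under (C.1)–(C.6).

## 5. Discussion

We have determined the optimal exponent for learning a diagnostic rule from unpaired data, and the exact rate under disease overlap. The rates are attained by new rules. We make no claim that the support vector machine of [3] attains them, and we have not studied finite-sample performance.

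Some questions remain. The bounds of Theorem 2 differ by a factor $(\log n)^3$ when $\rho_\infty<\rho_0$. The tuning parameters depend on $\beta$ and $q$. Our proofs use $\beta\le2$ through the nonnegative window in (3) and through inequality (A.1). Finally, a parametric model for $\pi$ lies between the known and unknown cases, and its exact rate is not settled here when those cases differ.

## Appendix A. Proof of Theorem 1 and the Upper Bounds in Theorem 2

Write $\|\cdot\|$ for the total variation norm. Apply Taylor's theorem to each $p(\cdot\mid z)$ and integrate over $z$. This shows that $\mu_{x'}$ is within $O(|x'-x|^\beta)$ in norm of an affine function of $x'$ that equals $\mu_x$ at $x$. Since $p(x')\le p(x')+p(2x-x')$, it follows that
$$p(x')\le2p(x)+O(|x'-x|^\beta).\tag{A.1}$$
Also $|\phi|\le p\le L$.

Call $Q$ *mixed* if $\phi$ takes both strict signs on it, and *pure* otherwise. On a mixed cube, $\Delta\le\sqrt d\,b$ wherever $\phi\neq0$. Taking $t=db^2$ in (C.4) gives
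$$\sum_{Q\text{ mixed}}\int_Q|\phi|\lesssim b^{qd}.\tag{A.2}$$
A wrong decision on a pure cube costs $|\int_Q\phi|$, which is then at most $|T_Q-\int_Q\phi|$. Therefore
$$\mathcal E(\hat{\mathcal T})\lesssim b^{qd}+\sum_Q\Big|T_Q-\int_Q\phi\Big|.\tag{A.3}$$

**Bias.** We first check that $F$ is Lipschitz on the convex cone of nonnegative measures with $a_{At},a_{Bt}\ge\kappa a_t$. We have $|\Psi_t|\le a_{At}a_{Bt}$, and the derivative of $\Psi_t$ in a direction $\nu'$ is at most $a_t\|\nu'\|$ in absolute value. The quotient rule then bounds the derivative of the $t$th term of (2) by $3\kappa^{-2}\|\nu'\|$ where $a_t>0$. The term is bounded by $a_t$, so it is continuous where $a_t=0$.

Let $\bar\mu_x=E\hat\mu_x$, which lies in this cone. The window is symmetric, so $\|\bar\mu_x-\mu_x\|\lesssim h^\beta$. Hence $|F(\bar\mu_x)-\phi(x)|\lesssim h^\beta$.

Let $N_{mt}$ count the subjects in $\mathcal W_x$ with $(M,D)=(m,t)$, and put $N_t=N_{At}+N_{Bt}$. Then
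$$F(\hat\mu_x)=(nh^d)^{-1}\sum_tw_tN_t\bar\psi_t,$$
where $\bar\psi_t$ is the average of $\psi$ over the $N_{At}N_{Bt}$ pairs, or zero if there are none. Given counts with $N_{At}N_{Bt}>0$, the mean of $\bar\psi_t$ is $\Psi_t/(a_{At}a_{Bt})$ evaluated at $\bar\mu_x$. With $\alpha_t=P(X\in\mathcal W_x,D=t)$, we obtain
$$nh^d\,|EF(\hat\mu_x)-F(\bar\mu_x)|\le\sum_{m,t}E[N_tI(N_{mt}=0)]\le2\sum_tn\alpha_t(1-\kappa\alpha_t)^{n-1}\le4/\kappa.$$
Thus $|ET_Q-\int_Q\phi|\lesssim b^d\{h^\beta+(nh^d)^{-1}\}$.

**Variance.** Let a superscript minus denote deletion of subject $n$, keeping the factor $(nh^d)^{-1}$. The Efron–Stein inequality [21, Theorem 3.1] gives $\mathrm{Var}\,T_Q\le nE(T_Q-T_Q^-)^2$.

Adding a subject of type $(m,t)$ to a window changes $N_t\bar\psi_t$ by at most $1+2N_t^-/(N_{mt}^-+1)$. Given $N_t^-$, the count $N_{mt}^-$ is binomial with success probability at least $\kappa$. For a binomial variable $N$ and a fixed integer $k\ge1$, direct summation gives $E[\{(N+1)\cdots(N+k)\}^{-1}]\le(EN)^{-k}$, and hence
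$$E(1+N)^{-k}\lesssim(1+EN)^{-k}.\tag{A.4}$$
So the change has a bounded second moment. By Minkowski's inequality,
$$E[(T_Q-T_Q^-)^2\mid O_n]\lesssim(nh^d)^{-2}|Q\cap\mathcal W_{X_n}|^2.$$
The volume on the right is at most $(b\wedge h)^d$ and has mean at most $Lb^dh^d$. Hence $\mathrm{Var}\,T_Q\lesssim b^{2d}/\{n(b\vee h)^d\}$.

Substitution in (A.3) proves the first claim of Theorem 1. For the stated tuning, $h^d\asymp\varepsilon^s$ and $(b\vee h)^d\asymp\varepsilon^u$. Since $n\varepsilon^{1+s}\ge1$ and $n\varepsilon^{2+u}\ge1$, all four terms are $O(\varepsilon)$. ∎

**The remaining upper bounds in Theorem 2.** If $u=s$, then $\rho_0<\rho_\infty$ and Theorem 1 applies. Otherwise $u=1/q$. Put $\xi=WV$ if both scores are seen. If $r=1$, put
$$\xi=w_DY\Big\{\frac{I(M=A)}{\pi(X,D)}-\frac{I(M=B)}{1-\pi(X,D)}\Big\}.$$
In both cases $\xi$ is bounded and $E[\xi\mid X]=f^*(X)$. With $T_Q=n^{-1}\sum_i\xi_iI(X_i\in Q)$, (A.3) gives the usual histogram bound $b^{qd}+(nb^d)^{-1/2}$. Its minimum over $b$ has order $n^{-\rho_0}$. ∎

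## Appendix B. Proofs of the Upper Bounds in Theorems 3 and 4

### B.1. Bias and variance of the multiscale statistic

Let $R$ lie in a dyadic cube $G$ of side $H$, and put $\bar p_G=H^\beta+\sup_Gp$. The statistic $U(R)$ is an $r$-sample U-statistic with kernel
$$\Xi=\sum_{\mathbf j\in\mathcal J}\int_Rk_x(z_1,\dots,z_r)\prod_i\Gamma_{j_i}(x,x_i)\,dx.$$
For nonempty $S\subset\{1,\dots,r\}$, let $\Xi_S$ be the conditional mean of $\Xi$ given the arguments in $S$. Hoeffding's decomposition gives
$$\mathrm{Var}\,U(R)\le\mathcal V(R):=\sum_S(n')^{-|S|}E\,\Xi_S^2.$$
For different cubes $G$, the functions $\Xi_S$ have disjoint supports. So for constants $c_G$, the same decomposition gives
$$\mathrm{Var}\sum_Gc_GU(G)\le\sum_Gc_G^2\,\mathcal V(G).\tag{B.1}$$

**Lemma 1.** *Suppose that $\mathcal J$ contains $0$ and is closed under decreasing any coordinate. Then*
$$\Big|EU(R)-\int_R\Phi_x(\mu_x)\,dx\Big|\lesssim|R|\,H^\beta\bar p_G^{\,r-1}\sum_{\mathbf j\notin\mathcal J}2^{-\beta|\mathbf j|},$$
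$$\mathcal V(R)\lesssim\frac{|R|\,\bar p_G^{\,2r-1}}n\Big[1+\sum_{k=2}^r(nH^d\bar p_G)^{1-k}\Big(\sum_{\mathbf j\in\mathcal J}2^{d(j_{(2)}+\dots+j_{(k)})/2}\Big)^2\Big].$$

*Proof.* The kernels $K_j$ and $\Gamma_j$ are $O(2^{jd}H^{-d})$. They vanish unless both arguments lie in one dyadic cube of side $\min(H,2^{1-j}H)$. In particular, their absolute integrals in either argument are bounded.

Let $\mu_{j,x}=E\hat\mu^{\,i}_{j,x}$ for $x\in G$. Since $K_j$ reproduces affine functions,
$$\|\mu_{0,x}\|\lesssim\bar p_G,\qquad\|\mu_{j,x}\|\lesssim H^\beta2^{-\beta j}\ \ (j\ge1),\qquad\sum_j\mu_{j,x}=\mu_x.$$
Expand $\Phi_x(\mu_x)$ by multilinearity. Every omitted index has a nonzero entry, which gives the bias bound.

Let $S=\{i\}$, and fix the vector $\mathbf j'$ of the other indices. The sum over $j_i$ is empty or telescopes to some $K_{l(\mathbf j')}$. Hence
$$|\Xi_S|\lesssim\bar p_G^{\,r-1}\sum_{\mathbf j'}2^{-\beta|\mathbf j'|}\int_R|K_{l(\mathbf j')}(x,x_i)|\,dx.$$
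Each integral is bounded and has mean $O(|R|\bar p_G)$. By Minkowski's inequality, $E\,\Xi_S^2\lesssim|R|\bar p_G^{\,2r-1}$.

Now let $|S|=k\ge2$. The contribution of $\mathbf j$ to $\Xi_S$ is at most a constant times
$$\bar p_G^{\,r-k}\int_R\prod_{i\in S}|\Gamma_{j_i}(x,x_i)|\,dx.$$
The integral has mean $O(|R|\bar p_G^{\,k})$. To bound it pointwise, integrate the factor with the largest index and bound the others by their suprema. This gives $O(H^{-d(k-1)}2^{d(j_{(2)}+\dots+j_{(k)})})$. The second moment of the integral is at most the product of these two bounds. Minkowski's inequality over $\mathbf j$ completes the proof. ∎

The index sets in (5) and (6) both satisfy the hypothesis of the lemma.

### B.2. The upper bound in Theorem 3

Since $\rho_r\ge\rho_\infty$, Theorem 1 suffices when $\rho_0\le\rho_\infty$. So assume $\rho_0>\rho_\infty$, which means $1+u<s$ and implies $u=1/q$. Put
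$$\lambda=n^{-1/(1+s)},\qquad\varepsilon=n^{-\min(\rho_0,\rho_r)}\le\lambda.$$
Then
$$n^{-1}\le\varepsilon^{2+u},\qquad\lambda^{r(2+s)}\le\varepsilon^{(r-1)(2+s)+2+u},\qquad\lambda^s\le\varepsilon^{1+u}.\tag{B.2}$$
The first two inequalities restate the definition of $\varepsilon$. The third follows from the first, because $(1+u)/(2+u)<s/(1+s)$.

Let $H$ and $b$ be the largest powers of two not exceeding $\lambda^{1/\beta}$ and $\varepsilon^{u/d}$, and let $J=\lceil\beta^{-1}\log_2(\lambda/\varepsilon)\rceil$. Then $H\le b$, $n\lambda H^d\asymp1$ and $H^d\lesssim\varepsilon b^d$.

**Step 1: the index sums.** Write $m=j_{(1)}$ and $e=rm-|\mathbf j|\ge0$. At most $(e+1)^r$ indices share a given pair $(m,e)$. An index belongs to $\mathcal J$ exactly when $m\le J+2e/(2r-1)$. Summing the geometric series in $m$ gives
$$\sum_{\mathbf j\notin\mathcal J}2^{-\beta|\mathbf j|}\lesssim2^{-\beta rJ}\sum_{e\ge0}(e+1)^r2^{-\beta e/(2r-1)}\lesssim(\varepsilon/\lambda)^r,$$
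$$\sum_{\mathbf j\in\mathcal J}2^{d(|\mathbf j|-m)/2}\lesssim2^{d(r-1)J/2}\sum_{e\ge0}(e+1)^r2^{-de/(4r-2)}\lesssim(\lambda/\varepsilon)^{(r-1)s/2}.$$
Since $nH^d\bar p_G\asymp\bar p_G/\lambda\gtrsim1$, Lemma 1 bounds the bias of $U(G)$ by a constant times $H^d\lambda\bar p_G^{\,r-1}(\varepsilon/\lambda)^r$, and gives
$$\mathcal V(G)\lesssim n^{-1}H^d\,\bar p_G^{\,2r-2}\{\bar p_G+\lambda(\lambda/\varepsilon)^{(r-1)s}\}.$$

**Step 2: the weighted error.** Let $p_G$ be the average of $p$ on $G$. By (A.1), $\bar p_G\asymp\lambda+p_G\asymp\lambda(1+EN_G)$. Also $\hat p_G\asymp\lambda N_G$. Treating $N_G=0$ separately and using (A.4), we get for fixed $k$
$$E\Big(\frac{\bar p_G}{\hat p_G\vee\varepsilon}\Big)^k\lesssim1+\Big(\frac{\bar p_G}\varepsilon\Big)^ke^{-c\bar p_G/\lambda}\lesssim1+\Big(\frac\lambda\varepsilon\Big)^k\frac\lambda{\bar p_G}.\tag{B.3}$$

Define
$$T_Q^*=\sum_{G\subset Q}(\hat p_G\vee\varepsilon)^{1-r}\int_G\Phi_x(\mu_x)\,dx.$$
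The subsample $\mathcal S_0$ is independent of the statistics $U(G)$. Step 1 and (B.3) with $k=r-1$ give
$$E\big|E(T_Q\mid\mathcal S_0)-T_Q^*\big|\lesssim b^d\lambda(\varepsilon/\lambda)^r(\lambda/\varepsilon)^{r-1}=b^d\varepsilon.$$
Next use (B.1), (B.3) with $k=2r-2$, the bound $\bar p_G\lesssim1$, and (B.2):
$$E\,\mathrm{Var}(T_Q\mid\mathcal S_0)\lesssim\frac{b^d}n\{1+\lambda(\lambda/\varepsilon)^{(r-1)(2+s)}\}\lesssim b^d\varepsilon^{2+u}\asymp(b^d\varepsilon)^2.$$
Together these yield
$$E|T_Q-T_Q^*|\lesssim b^d\varepsilon.\tag{B.4}$$

**Step 3: the weights preserve the signal.** Let $Q$ be pure, say with $\phi\ge0$; the other case is symmetric. Put $m_G=\int_G\phi\,I(p\ge\varepsilon)$ and $\Sigma=\sum_{G\subset Q}m_G$. Then $\int_Q\phi\le\Sigma+b^d\varepsilon$.

By (A.1), there is a constant $C_1$ with $p_G\le2p(x)+C_1\lambda$ for all $x\in G$. Define an event $\Omega_G$ as follows.

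- If $p_G\ge2C_1\lambda$, let $\Omega_G=\{\hat p_G\le2p_G\}$. Its probability is at least $1/2$ by Markov's inequality, and $p\ge p_G/4$ on $G$.
- Otherwise, let $\Omega_G=\{N_G=0\}$. Its probability is bounded below because $H^dp_G=O(1/n)$.

In both cases, on $\Omega_G$ we have $\hat p_G\vee\varepsilon\le8p(x)$ for all $x\in G$ with $p(x)\ge\varepsilon$. By (4), every term of $T_Q^*$ is nonnegative, and
$$T_Q^*\gtrsim\sum_Gm_GI(\Omega_G).$$

The sum on the right has mean at least $c\Sigma$. Multinomial counts are negatively associated [22], so decreasing functions of distinct counts have nonpositive covariance. The variance of the sum is therefore at most $\sum_Gm_G^2\le LH^d\Sigma$. If $\Sigma>0$, Chebyshev's inequality gives $P(T_Q^*<c'\Sigma)\lesssim H^d/\Sigma$ for some $c'>0$. Markov's inequality and (B.4) now give
$$\Sigma\,P(T_Q\le0)\lesssim H^d+E|T_Q-T_Q^*|\lesssim b^d\varepsilon.$$

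Each pure cube thus contributes $O(b^d\varepsilon)$ to the expected excess risk. By (A.2), the mixed cubes contribute $O(b^{qd})=O(\varepsilon)$ in total. ∎

### B.3. The upper bound in Theorem 4

If $u=s$, Theorem 1 suffices. Otherwise put $\varepsilon=n^{-\min(\rho_0,\rho_*)}$, and choose $b^d\asymp\varepsilon^u$ and $2^{-2\beta J}\asymp\varepsilon$.

Now write $m=j_{(2)}$ and $e=|\mathbf j|-2m=j_{(1)}-m+\sum_{i\ge3}j_{(i)}$. There are $O((e+1)^r)$ indices for each $(m,e)$, and $\mathbf j\in\mathcal J$ exactly when $m\le J-e/3$. Geometric summation gives
$$\sum_{\mathbf j\notin\mathcal J}2^{-\beta|\mathbf j|}\lesssim2^{-2\beta J},\qquad\sum_{\mathbf j\in\mathcal J}2^{dj_{(2)}/2}\lesssim2^{dJ/2}.$$

For $\mathbf j\in\mathcal J$ we have $j_{(3)}\le3J/4$. So for $k\ge3$,
$$j_{(2)}+\dots+j_{(k)}\le J+\tfrac23\sum_{i=3}^kj_{(i)}\le kJ/2.$$
The $k$th term inside the brackets of Lemma 1 is therefore at most a constant times
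$$(2^{dJ}/n)\,(3J+1)^{2r}\,(2^{dJ/2}/n)^{k-2}.$$
This is $O(2^{dJ}/n)$, because $2^{dJ/2}\asymp\varepsilon^{-s/4}\le n^{s/(4+s)}$ and $J=O(\log n)$.

Hence $U(Q)$ has bias $O(b^d\varepsilon)$, and its variance is at most a constant times
$$b^d(n^{-1}+n^{-2}\varepsilon^{-s/2})\lesssim(b^d\varepsilon)^2.$$
On a pure cube, (4) and (C.6) show that $\int_Q\Phi_x(\mu_x)dx$ has the correct sign and has absolute value at least $c\int_Q|\phi|$. The expected loss there is $O(b^d\varepsilon)$. Adding (A.2) completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1. A common reduction

We work in two settings.

- For $r=3$, scores lie in $\{0,\frac12,1\}$ and $\pi\equiv1/2$.
- For $r=5$, scores lie in $\{0,1\}$, so the two criteria coincide.

Let $\theta_0$ be the uniform law on the finite range of $Z$, so that $F(\theta_0)=0$. For a measure $\theta$, write $y_{mt}=\theta(m,t,1)$ and $y'_{mt}=\theta(m,t,0)$. Direct expansion gives
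$$r=3:\quad\Psi_t=\tfrac12a_t(y_{At}-y_{Bt}-y'_{At}+y'_{Bt})+y'_{At}y_{Bt}-y_{At}y'_{Bt},\tag{L.1}$$
$$r=5:\quad F=\sum_tw_ta_t\Big(\frac{y_{At}}{a_{At}}-\frac{y_{Bt}}{a_{Bt}}\Big).\tag{L.2}$$

**Poisson sampling.** We construct random measures $\mu=\mu_x(dz)\,dx$ with total mass in $[1,4]$. After normalization, each is the law of $O$ in a model satisfying (C.1). A Poisson process with intensity $2n\mu$ has at least $n$ points except with probability $e^{-cn}$. Given their number, the points are an independent sample from the normalized law. Since $F$ is homogeneous of degree one, it suffices to bound from below the Bayes risk in the Poisson experiment, with $\phi(x)=F(\mu_x)$.

For Poisson laws with intensities $\zeta,\zeta'\ll\zeta_0$, we use the standard identity
$$\int\frac{dP_\zeta\,dP_{\zeta'}}{dP_{\zeta_0}}=\exp\int\frac{(\zeta-\zeta_0)(\zeta'-\zeta_0)}{\zeta_0}.\tag{L.3}$$

**Smoothness.** Fix a smooth $g:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $Q_*=[1/4,3/4]^d$. For a cube $R$, let $g_R$ be $g$ rescaled to $R$, and let $R^\circ$ be the concentric cube with half the side. Thus $g_R=1$ on $R^\circ$. Let $g_0$ be the probability density proportional to $g_{[0,1/4]^d}$.

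Every perturbation below is a sum of bumps $g_R$ on disjoint cubes, with heights $O(c_0\,\mathrm{side}(R)^\beta)$ for a small constant $c_0$. Its Hölder norm is therefore $O(c_0)$. Every value of $Z$ will have mass at least $1/24$. So (C.3) holds for $L\ge L_0(d,\beta)$.

**Signs.** Divide $Q_*$ into cubes $Q$ of side $b$, with independent uniform signs $\sigma_Q$. All side lengths are powers of two. Each construction has the following properties.

- Outside $Q_*$, the measure $\mu$ is nonrandom.
- Given the signs, the restrictions of $\mu$ to the cubes $Q$ are independent, and the law on $Q$ depends only on $\sigma_Q$.
- We have $\sigma_Q\phi\ge0$ on $Q^\circ$, and $\phi=0$ outside $\bigcup Q^\circ$.

If there is only one cube, (C.4) is trivial. Otherwise we will have $b^d\asymp\varepsilon^u$ and $|\phi|\lesssim c_0\varepsilon\lesssim c_0b^{qd}$. Since $\Delta\ge b/2$, the expectation in (C.4) is $O(c_0b^{qd}e^{-b^2/(4t)})=O(c_0t^{qd/2})$. So (C.4) holds for small $c_0$.

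**Lemma 2.** *Suppose that, for each $Q$, the laws of the process on $Q$ given $\sigma_Q=\pm1$ are within total variation distance $1/2$. Suppose that each $x$ in a fixed set of volume bounded below satisfies one of the following.*

*(a) $|\phi(x)|\ge\eta$ always.*

*(b) $E[|\phi(x)|\mid\sigma]\ge\eta$ for all $\sigma$, and $x$ lies in a fixed cube $G\subset Q$ on which $\mu$ has mass $O(1/n)$ and is independent of its restriction to $G^c$ given $\sigma$.*

*Then the Bayes risk is at least $c\eta$.*

*Proof.* Any function of the process differs from $\sigma_Q$ with probability at least $1/4$. This settles (a).

For (b), let $\mathcal T'$ be the rule computed after deleting the points in $G$. It agrees with $\hat{\mathcal T}$ when $G$ contains no points, an event whose probability given $\mu$ is at least $c$. Given $\sigma$, the rule $\mathcal T'$ is independent of the restrictions of $\mu$ and of the process to $G$. Hence
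$$E[|\phi(x)|I\{\hat{\mathcal T}(x)\ne\sigma_Q\}]\ge c\eta\,P\{\mathcal T'(x)\ne\sigma_Q\}\ge c\eta/4.$$
Integration over $x$ finishes the proof. ∎

### C.2. The term $n^{-\rho_0}$ in Theorems 2–4

Take $\varepsilon=n^{-\rho_0}$, $b^d\asymp\varepsilon^u$, binary scores, and
$$\mu_x=\theta_0+c_0\varepsilon\sum_Q\sigma_Qg_{Q^\circ}(x)\{\delta_{(A,1,1)}-\delta_{(A,1,0)}\}.$$
The heights are admissible because $u\le s$. We have $p\equiv1$ and $\pi\equiv P(D=1\mid X)\equiv1/2$, so (C.2), (C.5) and (C.6) hold. By (L.2), $\phi=2\omega c_0\varepsilon\sigma_Qg_{Q^\circ}$ on $Q$.

By (L.3), the $\chi^2$ divergence on $Q$ from the unperturbed process is $\exp\{O(c_0^2n\varepsilon^2b^d)\}-1=O(c_0^2)$. The same holds if both scores are revealed, since the complete-data density also changes by a relative amount $O(c_0\varepsilon)$. Lemma 2(a) gives $\mathfrak R_n\gtrsim n^{-\rho_0}$ in every case. ∎

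### C.3. The term $n^{-\rho_\infty}(\log n)^{-3}$ in Theorem 2

Let $N=\lceil\log n\rceil$ and $\delta=c_1/N$. We define a vector $\theta(v)$ whose entries are quadratic polynomials in $v$. Its masses for $D=0$, listed in increasing order of score, are as follows.

| | Modality $A$ | Modality $B$ | $\ell(v)$ |
|---|---|---|---|
| $r=3$ | $(v^2+\delta v,\ v^2-\delta v,\ v^2)/12$ | $(v^2,\ v^2-\delta v,\ v^2+\delta v)/12$ | $(\delta^2-4\delta v)/18$ |
| $r=5$ | $(v^2-\delta v,\ v^2+\delta v)/8$ | $(v^2+\delta v,\ v^2+\delta v)/8$ | $(\delta^2+2\delta v)/8$ |

For $D=1$, put $a_1=1-a_0$. Modality $B$ has mass $a_1/4$ at each of the scores 0 and 1. Modality $A$ has masses $a_1/4\mp(1-\omega)\ell(v)/(2\omega)$ at the scores 0 and 1.

We use only $v=0$ and $1/N\le|v|\le1$. For these values and small $c_1$, $\theta(v)$ is a probability vector satisfying (C.2), with $\pi=1/2$ when $r=3$. By (L.1) and (L.2), the $D=0$ term of $F$ equals $w_0\ell(v)$ for $v\ne0$. It is zero at $v=0$, where that group has no mass. The $D=1$ term is always $-w_0\ell(v)$. Therefore
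$$F(\theta(v))=(1-\omega)\,\ell(0)\,I(v=0),\qquad\ell(0)\asymp N^{-2}.$$

Let $k$ be uniform on $\{0,\dots,2N-1\}$, and let $\vartheta$ be the angle equal to $1/(2N)$ of a full turn. Put $v=\sin(k\vartheta)$ and $v'=\sin\{(k+\frac12)\vartheta\}$. Both grids of angles integrate trigonometric polynomials of degree below $2N$ exactly. So $\theta(v)$ and $\theta(v')$ have the same moments up to order $N-1$. The nonzero values of $v$ and $v'$ are at least $1/N$ in absolute value. Also $P(v=0)=1/N$, and $v'$ is never zero.

Let $\bar\theta$ be the image of $\theta$ under $y\mapsto1-y$, so that $F(\bar\theta)=-F(\theta)$. Let $\Pi_+$ be the equal mixture of the laws of $\theta(v)$ and $\bar\theta(v')$. Let $\Pi_-$ be that of $\theta(v')$ and $\bar\theta(v)$. Their moments agree up to order $N-1$. Under $\Pi_\pm$ we have $\pm F\ge0$ and $E|F|\asymp N^{-3}$.

Use the single cube $Q=Q_*$, with sign $\sigma$. Put $\lambda=n^{-\rho_\infty}$, and divide $Q^\circ$ into cubes $G$ of side $H\asymp\lambda^{1/\beta}$. Set
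$$\mu_x=g_0(x)\theta_0+c_0\lambda\sum_Gg_G(x)\theta_G,$$
where the $\theta_G$ are independent with law $\Pi_\sigma$.

The number and locations of the points in $G$ do not depend on $\theta_G$, and the number is Poisson with bounded mean. Given $k<N$ points, their $Z$ values have law $E\theta_G^{\otimes k}$, which does not depend on $\sigma$. There are $O(n)$ cubes, so the total variation distance is $O(nC^N/N!)\to0$. Lemma 2(b) gives $\mathfrak R_n\gtrsim\lambda N^{-3}$.

To satisfy (C.6) as well, add to every $\mu_x$ the mass $1/2$ at each of the four points $(m,1,y)$ with $y\in\{0,1\}$. The normalized density of $X$ is then at least $1/2$. On $Q_*$, the $D=1$ term of $F$ is $2\omega(y_{A1}-y_{B1})$, which is unchanged. Outside $Q_*$, $F$ remains zero by symmetry in $A$ and $B$. Superposing an independent process of known intensity cannot lower the Bayes risk, so the bound persists. ∎

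### C.4. The term $n^{-\rho_r}$ in Theorem 3

The next lemma shows that the degree used in Section 2.3 cannot be reduced. Let $\Theta$ be a small open ball around $\theta_0$ in the affine space of vectors with total mass one. When $r=3$, we also impose $a_{At}=a_{Bt}$. We take the ball so small that its elements are probability vectors satisfying (C.2) and (C.5).

**Lemma 3.** *There are finitely supported laws $\Pi_+$ and $\Pi_-$ on $\Theta$, with the same moments up to order $r-1$, such that $\pm F>0$ on the support of $\Pi_\pm$.*

*Proof.* On $\Theta$, the polynomial $\Phi$ of Section 2.3 has the sign of $F$, and $\Phi(\theta_0)=0$. We first show that it is irreducible of degree $r$ in affine coordinates. In both settings we can write $\Phi=P_1y_{A1}+P_0$, with $P_0$ and $P_1$ free of $y_{A1}$. A nontrivial factorization would have a factor free of $y_{A1}$, and this factor would divide $P_1$. It thus suffices to show that no irreducible factor of $P_1$ divides $\Phi$.

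For $r=5$, use as coordinates the four $y_{mt}$ and three of the $a_{mt}$. By (L.2), $\Phi$ is linear and homogeneous in the $y_{mt}$. The coefficient of $y_{mt}$ is
$$\pm w_ta_t\prod_{(m',t')\ne(m,t)}a_{m't'}.$$
The six affine forms $a_{mt}$ and $a_t$ are nonconstant and pairwise nonproportional, and none occurs in all four coefficients. So $\Phi$ is irreducible of degree five.

For $r=3$, use as coordinates $a_1$ and all the $y_{mt}$ and $y'_{mt}$. Here
$$\Phi=4(w_1a_0\Psi_1+w_0a_1\Psi_0),\qquad P_1=4w_1a_0(a_1/2-y'_{B1}).$$
By (L.1), the coefficient of $y'_{A0}y_{B0}$ in $\Phi$ is $4w_0a_1$. It does not vanish identically on $\{a_0=0\}$ or on $\{y'_{B1}=a_1/2\}$. So $\Phi$ is irreducible of degree three.

In both settings $P_1(\theta_0)\ne0$. Shrink $\Theta$ so that $P_1$ has no zero on it. Then every zero of $\Phi$ in $\Theta$ is a limit of points of each of the sets $\Theta_\pm=\{\theta\in\Theta:\pm\Phi(\theta)>0\}$.

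Map each $\theta$ to the vector of its monomials of degrees $1,\dots,r-1$ in these coordinates. If the convex hulls of the images of $\Theta_+$ and $\Theta_-$ meet, the lemma follows. Otherwise a separating hyperplane gives a nonzero polynomial $P$, of degree below $r$, with $\pm P\ge0$ on $\Theta_\pm$. By continuity, $P$ vanishes at the zeros of $\Phi$ in $\Theta$.

Division in the variable $y_{A1}$ gives $P_1^kP=P_2\Phi+P_3$ for some $k$, with $P_3$ free of $y_{A1}$. The zeros of $\Phi$ near $\theta_0$ form a graph over an open set of the other coordinates, so $P_3\equiv0$. As $\Phi$ is irreducible and does not divide $P_1$, it divides $P$. This contradicts $\deg P<r$. ∎

**Construction.** By Section C.2, we may assume $\rho_r\le\rho_0$. Put $\varepsilon=n^{-\rho_r}$ and $\lambda=n^{-\rho_\infty}$. Then $\varepsilon\le\lambda$ and $\varepsilon^u\ge n^{-u/(2+u)}\ge\lambda^s$. So we can choose side lengths with
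$$b^d\asymp\varepsilon^u,\qquad H^\beta\asymp\lambda,\qquad h^\beta\asymp\varepsilon,\qquad 4h\le2H\le b\le1/2.$$
Divide each $Q^\circ$ into cubes $G$ of side $H$, and each $G^\circ$ into $k=(H/2h)^d$ cubes $R$ of side $h$. Outside the cubes $G$, let $\mu_x=g_0(x)\theta_0$. Independently for each $G$, choose one of the following with probability $1/2$:
$$\text{decoy: }\ \mu_x=c_0\lambda g_G(x)\theta_0;\qquad\text{signal: }\ \mu_x=c_0\varepsilon\sum_{R\subset G^\circ}g_R(x)\theta_R.$$
The $\theta_R$ are independent with the law $\Pi_{\sigma_Q}$ of Lemma 3.

Each $\mu_x$ is a multiple of an element of $\Theta$, so (C.2) and (C.5) hold. Each $G$ has mass $O(\lambda H^d)=O(1/n)$. On $\bigcup R^\circ$, which has volume $2^{-4d}$, we have $E[|\phi(x)|\mid\sigma]\gtrsim c_0\varepsilon$. It remains to check the total variation condition of Lemma 2.

**Distance between the two laws.** On a cube $G$, let $S_0$ be the law of the decoy process, and let $S_\pm$ be the mixture laws of the signal process. The observed laws are $(S_0+S_\pm)/2$. Their squared Hellinger distance is at most $\int(dS_+-dS_-)^2/dS_0$.

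Put $\langle\theta,\theta'\rangle=\sum_z\theta(z)\theta'(z)/\theta_0(z)$, which lies in $[0,12]$. For independent $\theta\sim\Pi_\sigma$ and $\theta'\sim\Pi_{\sigma'}$, define
$$m_{\sigma\sigma'}=Ee^{\tau\langle\theta,\theta'\rangle},\qquad\tau=\frac{2nc_0\varepsilon^2h^d}\lambda\int g^2\asymp c_0(\varepsilon/\lambda)^{2+s}.$$
The total intensities of the decoy and the signal are nonrandom and bounded, and $g_G=1$ on the support of the signal. So (L.3) gives
$$\int\frac{(dS_+-dS_-)^2}{dS_0}\lesssim m_{++}^k-2m_{+-}^k+m_{--}^k.$$

By Lemma 3, the Taylor coefficients of $m_{\sigma\sigma'}$ in $\tau$ of order below $r$ do not depend on $(\sigma,\sigma')$. Hence these quantities differ by $O(\tau^r)$. Each is at most $e^{12\tau}$, and $k\tau\lesssim(\varepsilon/\lambda)^2\le1$. The last display is therefore $O(k\tau^r)$.

Squared Hellinger distance is subadditive over independent cubes. On all of $Q$, it is thus at most a constant times
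$$(b/h)^d\tau^r\asymp c_0^r\,\varepsilon^{u-s}(\varepsilon/\lambda)^{r(2+s)}=c_0^r,$$
where the equality is the definition of $\rho_r$. For small $c_0$, Lemma 2(b) gives $\mathfrak R_n\gtrsim\varepsilon$. ∎

### C.5. The term $n^{-\rho_*}$ in Theorem 4

We may assume $\rho_*<\rho_0$, which means $s>4+2u$. Put $\varepsilon=n^{-\rho_*}$. We can then choose $b^d\asymp\varepsilon^u$ and $h^{2\beta}\asymp\varepsilon$ with $h\le b/2$. Divide each $Q^\circ$ into cubes $R$ of side $h$, with independent uniform signs $\xi_R$.

Let $e_\sigma$ be the signed measure on $\{D=1\}$ with the following masses.

| | Modality $A$ | Modality $B$ |
|---|---|---|
| $r=3$ | $(1-\sigma,\ -2,\ 1+\sigma)$ | $(-\sigma,\ 0,\ \sigma)$ |
| $r=5$ | $(-1-\sigma,\ -1+\sigma)$ | $(1-\sigma,\ 1+\sigma)$ |

Set $\mu_x=\theta_0$ outside $Q_*$. On $Q$, set
$$\mu_x=\theta_0+\alpha(x)e_{\sigma_Q},\qquad\alpha=c_0\sqrt\varepsilon\sum_R\xi_Rg_R.$$
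Then $p\equiv1$, and (C.2) and (C.5) hold for small $c_0$. By (L.1) and (L.2), respectively,
$$\phi=16\omega\sigma_Q\alpha^2\qquad\text{and}\qquad\phi=\frac{32\omega\sigma_Q\alpha^2}{1-64\alpha^2}.$$
In both cases $|\phi|\asymp c_0^2\varepsilon$ on $\bigcup R^\circ$.

Let $k\le(b/h)^d$ be the number of cubes $R$ in $Q$. By (L.3), the $\chi^2$ divergence of either mixture on $Q$ from the unperturbed process is $(\cosh\tau)^k-1$, with $\tau\lesssim c_0^2n\varepsilon h^d$. This is at most $e^{k\tau^2/2}-1$, and
$$k\tau^2\lesssim c_0^4n^2\varepsilon^{2+u+s/2}=c_0^4.$$
For small $c_0$, Lemma 2(a) gives $\mathfrak R_n\gtrsim\varepsilon$. ∎
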